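\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theo]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\step}[1]{\medskip\noindent{\it --- #1.}}

\title[When multi-scale L\'evy networks fail to decouple]{When multi-scale L\'evy networks fail to decouple:\\ log-gamma limits in the Gaussian regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider an open fluid network with arbitrary routing and multidimensional L\'evy input, whose spare capacities behave as distinct powers of a scaling parameter. The input is in the Gaussian regime: in heavy traffic it has a finite moment above an explicit order, and in light traffic it has a Brownian component and sufficiently few small jumps. Its covariance matrix may be singular. We find the joint limit of the stationary workloads of all nodes reached by the Gaussian noise. After an explicit triangular transformation the limit has independent coordinates. These are exponential at nodes with positive effective variance. At nodes where the noise cancels they are log-gamma, after a logarithmic centering, with a shape parameter determined by the loops of the routing matrix. The workloads themselves decouple if and only if there is no node of the second kind. Otherwise two of them have a limit with correlation below $-0.61$. An example with a Fr\'echet limit shows that the moment order cannot be lowered in general.
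\end{abstract}

\maketitle

\section{Introduction}

A buffer that receives a centered random input $J(\cdot)$ and is emptied at net rate $r>0$ holds, in equilibrium, the amount $\sup_{t\ge0}(J(0)-J(-t)-rt)$. For a Brownian input with variance $\sigma^2$ this amount is exponential with mean $\sigma^2/(2r)$. It is classical, going back to Kingman \cite{Kin}, that the same law appears for other finite-variance L\'evy inputs as $r\downarrow0$.

In a network of $n$ buffers, a fraction $p_{ij}$ of the output of node $i$ is sent to node $j$. With $P=(p_{ij})$ and $R=I-P^\top$, the workload vector solves the Skorokhod problem \cite{HR}
\begin{equation}\label{SP}
Q(t)=Q(s)+J(t)-J(s)-Rr\,(t-s)+R\,(Y(t)-Y(s))\ge0,\qquad s\le t.
\end{equation}
Here $J$ is a centered input with values in $\R^n$, $r_k$ is the spare capacity of node $k$, and $Y_k$ is non-decreasing and grows only when $Q_k=0$. The stationary law is explicit only in special cases, such as trees with one source \cite{DDR} and skew-symmetric Brownian networks \cite{HW}.

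It has recently been found that the law simplifies when $r_1\gg r_2\gg\dots\gg r_n$. Dai, Glynn and Xu \cite{DGX} obtained independent exponential limits for generalized Jackson networks, and a process-level version is in \cite{CDG}. Guang, Chen, Dai and Glynn \cite{GCDG} treated reflected Brownian motion with a positive definite covariance matrix. D\c{e}bicki, Kriukov and Mandjes \cite{DKM} proved decoupling, in light and in heavy traffic, for trees fed by one spectrally positive L\'evy process; Gaussian input is studied in \cite{KDM}. The noise in \cite{DKM} has rank one and that in \cite{GCDG} has full rank. This suggests that separation of scales alone makes queues independent.

It does not. Take a tree as in \cite{DKM}, and move the Brownian noise from the source to the server at the root. Whatever the root fails to deliver now, it delivers later. The nodes further down therefore see no noise on their own time scales. The limits in the papers above are proportional to an effective variance, which here is zero. Yet these queues grow much larger than the root queue, and we show that they stay strongly dependent on it and on each other. No tuning of parameters is involved: the service noise of a node always cancels at the nodes with less spare capacity. The effect thus arises whenever a regulated stream passes through random servers before it reaches a constant-rate bottleneck.

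\medskip\noindent{\it Scope \& contribution ---}
We determine the multi-scale limit for every open routing matrix and every covariance matrix. We assume that the $r_k$ behave as distinct powers of a parameter $u$, and that the jumps of $J$, which may have either sign, satisfy a moment condition that keeps the network in the Gaussian regime. Stable limits with index below two, and groups of nodes with comparable rates, are covered for trees in \cite{DKM} but are not considered here.

The simplest new case has two nodes, $p_{12}=1$, $p_{21}=q<1$, and Brownian noise of variance $\sigma^2$ in the first server only. Then
\begin{equation}\label{two}
\Big(\frac{2r_1}{\sigma^2}Q_1,\ \frac{2r_1}{\sigma^2}Q_2-\log\frac{r_1}{(1-q)r_2}\Big)\Longrightarrow(Z,\,-\log\gamma-Z),
\end{equation}
where $Z$ is standard exponential and $\gamma$ is an independent gamma variable with shape $1/(1-q)$. In general we prove the following.
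\begin{itemize}
\item[$\circ$] Explicit triangular combinations of the workloads converge to independent exponential and log-gamma variables, with explicit centering and scaling (Theorems \ref{light} and \ref{heavy}). This covers all nodes that the Gaussian noise reaches.
\item[$\circ$] The workloads of these nodes decouple if and only if no log-gamma variable occurs (Corollary \ref{dich}).
\item[$\circ$] Finite variance is not enough. The threshold in our heavy-traffic moment condition cannot be lowered in general (Proposition \ref{frechet}).
\end{itemize}

The exponential part of the answer, and the triangular combinations, are those of \cite{DGX,GCDG}. What is new concerns the nodes where the noise cancels. For two-dimensional reflected Brownian motions with this kind of degeneracy, exact formulas are given in \cite{FIKR,DFF}. One could presumably extract \eqref{two} from such formulas, but they are specific to two dimensions and we do not use them. Extreme values of a single queue go back to \cite{Igl}, and slow heavy-traffic growth of a single queue with scheduled arrivals appears in \cite{ACGX}.

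Since no transform is available, the proof has to differ from that of \cite{DKM}. We use the convexity of the regulator map \cite{CM} to split the network into independent networks with one source of noise each. Each of these reduces exactly to a Brownian motion reflected at a weighted sum of its own decaying maxima. We analyze that process through the basic adjoint relationship of \cite{HW}.

\medskip\noindent{\it Outline ---}
Section \ref{model} fixes the model and the constants, Section \ref{main} states the results, and Section \ref{examples} gives examples. Section \ref{proof} contains the proof. Two auxiliary lemmas and Proposition \ref{frechet} are proved in the appendix.

\section{Model, assumptions and notation}\label{model}

\subsection{Model and assumptions}
We impose the following conditions on the triplet $(J,P,r)$.
\begin{itemize}
\item[{\bf P}:] $J$ is a centered L\'evy process in $\R^n$, indexed by $t\in\R$, with $J(0)=0$ and L\'evy measure $\Pi$.
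\item[{\bf N}:] $P$ is substochastic and has spectral radius less than one.
\item[{\bf R}:] $r_k=r_k(u)=u^{-a_k+o(1)}$ as $u\to\infty$, where $a_1<\dots<a_n$.
\end{itemize}
Loops and merges are allowed. The nodes are numbered by decreasing spare capacity, whatever their position in the network. We write $Q$ for the stationary workload, defined as the limit of $Q(0)$ when \eqref{SP} is started empty at time $s\to-\infty$ (see Lemma \ref{operator}).

We speak of {\it light traffic} if $a_n<0$; then $\Sigma$ denotes the covariance matrix of the Brownian component of $J$. We speak of {\it heavy traffic} if $a_1>0$; then $J(1)$ is assumed square integrable and $\Sigma$ is its covariance matrix. In both cases $\Sigma\neq0$, but $\Sigma$ may be singular.

\subsection{Notation}
Inequalities between vectors are componentwise, $\|\cdot\|$ is the maximum norm, and $e_i$ is the $i$-th unit vector. We put $[k]=\{1,\dots,k\}$. A set used as a subscript selects a subvector or a principal submatrix. For $i,j\le k$ let
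\[
g_k(i,j):=\big((I-P_{[k]})^{-1}\big)_{ij}.
\]
This is the expected number of visits to $j$ by the Markov chain with transition matrix $P$, started at $i$ and killed on leaving $[k]$.

As a non-singular M-matrix, $R$ factors as $R=LU$, with $L$ unit lower triangular and $U$ upper triangular. Both factors have non-positive off-diagonal entries and non-negative inverses \cite[Ch.~6]{BP}. Put $w_{kj}:=(L^{-1})_{kj}$. The last row of $R_{[k]}^{-1}=U_{[k]}^{-1}L_{[k]}^{-1}$ gives
\begin{equation}\label{green}
U_{kk}=\frac1{g_k(k,k)},\qquad w_{kj}=\frac{g_k(j,k)}{g_k(k,k)}\quad(j\le k).
\end{equation}
So $w_{kj}$ is the probability of reaching $k$ from $j$ within $[k]$. The {\it pooled workload} and the {\it effective variance} of node $k$ are
\[
W_k:=(L^{-1}Q)_k=\sum_{j\le k}w_{kj}Q_j,\qquad \sigma_k^2:=\sum_{i,j\le k}w_{ki}\Sigma_{ij}w_{kj}.
\]
Node $k$ is {\it active} if $w_{kj}\sigma_j>0$ for some $j\le k$. The largest such $j$ is its {\it driver} $\iota(k)$. An active node is {\it noisy} if $\sigma_k>0$, in which case $\iota(k)=k$, and {\it quiet} if $\sigma_k=0$.

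We use two elementary facts. First, $L^{-1}=\sum_{m\ge0}(I-L)^m$ is a sum of non-negative matrices. Hence $L_{kj}\ne0$ implies $w_{kj}>0$, and $w_{kj}w_{ji}>0$ implies $w_{ki}>0$. It follows that
\begin{equation}\label{order}
\text{if $j$ is active and $w_{kj}>0$, then $k$ is active and $\iota(j)\le\iota(k)$.}
\end{equation}
Second, let $k$ be quiet with driver $i$. Then
\begin{equation}\label{loop}
\text{if $i<l<k$ and $g_l(i,i)>g_{l-1}(i,i)$, then $l$ is quiet with driver $i$.}
\end{equation}
Indeed, $l$ then lies on a loop through $i$ within $[l]$. So $w_{li}>0$ and $w_{kl}>0$, and \eqref{order} applies.

For a noisy node $i$ we set
\[
s_i:=\frac{\sigma_i^2\,g_i(i,i)}{2r_i},\qquad m_i:=0.
\]
For a quiet node $k$ with driver $i$ we set
\begin{equation}\label{constants}
\theta_k:=\frac{g_k(i,i)}{g_{k-1}(i,i)},\qquad
s_k:=w_{ki}\,\frac{g_i(i,i)}{g_{k-1}(i,i)}\,s_i,\qquad
N_k:=\frac{g_k(i,k)}{g_{k-1}(i,i)}\,\frac{r_i}{r_k},
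\end{equation}
\begin{equation}\label{centering}
m_k:=\log N_k+\sum_{i<l<k:\ \iota(l)=i}\frac{g_{k-1}(i,i)}{g_l(i,i)}\Big((\theta_l-1)\log N_l-\log\Gamma(\theta_l)\Big).
\end{equation}
Note that $\theta_k\ge1$, with strict inequality exactly when $k$ lies on a loop through its driver within $[k]$. For active $j,k$ with the same driver let $\lambda_{kj}:=L_{kj}s_j/s_k$, which does not depend on $u$.

Finally we state the conditions on the jumps. The minimum and maximum run over the active nodes.
\begin{itemize}
\item[{\bf L}:] $\int_{\|x\|\le1}\|x\|^p\,\Pi({\rm d}x)<\infty$ for some $p$ with $1<p<1+\min_k a_k/a_{\iota(k)}$.
\item[{\bf H}:] $\int_{\|x\|>1}\|x\|^p\,\Pi({\rm d}x)<\infty$ for some $p>1+\max_k a_k/a_{\iota(k)}$.
\end{itemize}

\section{Main results}\label{main}

Let $Z_k$, for $k$ active, be independent random variables. If $k$ is noisy, $Z_k$ is standard exponential. If $k$ is quiet, $Z_k=-\log\gamma_k$, where $\gamma_k$ has density $y^{\theta_k-1}e^{-y}/\Gamma(\theta_k)$ on $(0,\infty)$. For $\theta_k=1$ this is the standard Gumbel law.

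\begin{theo}\label{light}
In light traffic, under Assumptions {\bf P}, {\bf N}, {\bf R} and {\bf L}, as $u\to\infty$,
\begin{equation}\label{limW}
\Big(\frac{W_k}{s_k}-m_k\Big)_{k\ \rm active}\Longrightarrow(Z_k)_{k\ \rm active}
\end{equation}
and
\begin{equation}\label{limQ}
\Big(\frac{Q_k}{s_k}-\sum_{j\le k:\ \iota(j)=\iota(k)}\lambda_{kj}m_j\Big)_{k\ \rm active}\Longrightarrow
\Big(\sum_{j\le k:\ \iota(j)=\iota(k)}\lambda_{kj}Z_j\Big)_{k\ \rm active}.
\end{equation}
\end{theo}

\begin{theo}\label{heavy}
In heavy traffic, \eqref{limW} and \eqref{limQ} hold under Assumptions {\bf P}, {\bf N}, {\bf R} and {\bf H}.
\end{theo}

Say that the network {\it decouples} if the joint distribution function of $(Q_k)_{k\ \rm active}$, minus the product of its marginals, tends to zero uniformly. This notion does not involve a normalization.

\begin{cor}\label{dich}
Under the assumptions of either theorem, the network decouples if and only if it has no quiet node. If $k$ is the first quiet node and $i$ is its driver, then coordinates $i$ and $k$ of the limit in \eqref{limQ} are $Z_i$ and $Z_k-Z_i$. Their correlation is
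\[
-\Big(1+\sum_{j\ge0}\frac1{(\theta_k+j)^2}\Big)^{-1/2}\le-\Big(1+\frac{\pi^2}6\Big)^{-1/2}<-0.61 .
\]
\end{cor}

\begin{remark}
The mechanism is as follows. The pooled workload of a quiet node decreases at a nearly constant rate. It increases only when an unusually large excursion of the driver starves the node, which explains the logarithmic size and the extreme-value law. If part of the output of the node returns to the driver, starving the node also cuts the input of the driver. This reduces the upward steps by the factor $\theta_k$. \hfill$\Diamond$
\end{remark}

\begin{remark}
In heavy traffic the inactive nodes are empty for large $u$, by Lemma \ref{truncate}, so Theorem \ref{heavy} describes the whole network. In light traffic they are affected only by the jumps of $J$, and we make no claim about their limit. \hfill$\Diamond$
\end{remark}

\begin{remark}
The independence of the increments of $J$ is used only to couple $J$ with a Brownian motion. Theorem \ref{heavy} therefore holds, with the same proof, for every c\`adl\`ag input with stationary, integrable, centered increments such that $\|J(-t)-B(-t)\|=O(t^{1/p})$ almost surely as $t\to\infty$. Here $B$ is a Brownian motion with covariance $\Sigma$, and $p$ is as in {\bf H}. \hfill$\Diamond$
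\end{remark}

\section{Examples}\label{examples}

\subsection{Examples of the input process}

{\it Random arrivals and random servers ---}
Let $A$ and $S$ be the centered fluctuations of the external arrivals and of the cumulative service capacities. Then $J=A-RS$, so
\[
L^{-1}J=L^{-1}A-US .
\]
Since $U$ is upper triangular, $S_1,\dots,S_{k-1}$ do not contribute to $\sigma_k^2$. Brownian input satisfies {\bf L} and {\bf H} for all exponents $a_k$. Adding centered compound Poisson or Gamma processes preserves {\bf L}. Assumption {\bf H} holds for all exponents whenever $J(1)$ has moments of all orders.

\medskip\noindent{\it Heavy-tailed service interruptions ---}
Consider two nodes in tandem ($p_{12}=1$, all other $p_{ij}=0$) in heavy traffic, with $J=(\zeta,-\zeta)^\top$. Let $\zeta$ be a centered compound Poisson process with positive jumps and L\'evy tail $\min(1,y^{-\nu})$, where $\nu>2$. Node 2 is quiet, and {\bf H} holds exactly when $\nu>1+a_2/a_1$. Below this threshold the scale and the limit both change.

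\begin{prop}\label{frechet}
In this example, if $2<\nu<1+a_2/a_1$, then for all $y>0$
\[
\PP\big(r_2^{1/(\nu-1)}Q_2\le y\big)\to\exp\Big(-\frac{y^{1-\nu}}{\nu-1}\Big).
\]
\end{prop}

\subsection{Examples of the network structure}

{\it Trees ---}
Suppose that each node $k\ge2$ has a single parent $k'<k$, and let $\hat p_k$ be the product of the routing fractions from the root to $k$. Then $L=R$, $U=I$ and $w_{k1}=\hat p_k$.

If the only noise, of variance $\sigma^2$, is in the arrivals at the root, then $\sigma_k=\hat p_k\sigma$ and all nodes are noisy. We recover the independent exponential limits of \cite{DKM}.

If instead it is in the server at the root, then all other nodes are quiet, with
\[
\theta_k=1,\qquad s_k=\frac{\hat p_k\sigma^2}{2r_1},\qquad m_k=\log\frac{\hat p_kr_1}{r_k}.
\]
Hence $Q_k/s_k-(m_k-m_{k'})\Rightarrow Z_k-Z_{k'}$. From depth two onwards these limits are logistic. There the correlation is $-1/2$ between a node and its child, and $+1/2$ between siblings.

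\medskip\noindent{\it A feedback loop ---}
Let $n=2$, $p_{12}=1$, $p_{21}=q$ and $J=(-S_1,S_1)^\top$. Then $g_1(1,1)=1$ and $g_2(1,1)=g_2(1,2)=1/(1-q)$, and \eqref{limQ} becomes \eqref{two}. Every shape $\theta_2\ge1$ occurs, and the limiting correlation tends to $-1$ as $q\uparrow1$.

\section{Proof of Theorems \ref{light} and \ref{heavy}}\label{proof}

We treat both regimes at once. Limits are taken as $u\to\infty$, and $u$ is always assumed large. Positive constants $C,c$ do not depend on $u$. We put $\varepsilon:=(\log u)^{-2}$. Paths are c\`adl\`ag functions on $\R$, and a path is {\it sublinear} if it is $o(|t|)$ as $t\to-\infty$.

The {\it decaying maximum} of a scalar path $f$, at rate $\mu>0$, is
\[
\cM_\mu f(t):=\sup_{s\le t}\big(f(s)-\mu(t-s)\big).
\]
Suppose that for each $j\ge0$ the supremum of $f$ over $[-(j+1)\tau,-j\tau]$ exceeds $y$ with probability at most $Ke^{-\lambda y}$, for all $y$. Then a union bound gives
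\begin{equation}\label{union}
\PP\big(\cM_\mu f(0)>y\big)\le Ke^{-\lambda y}\Big(1+\frac1{\lambda\mu\tau}\Big).
\end{equation}
We also use the maximal ergodic inequality: if $A$ is non-decreasing with stationary increments and mean rate $\bar a$, then
\begin{equation}\label{maximal}
\PP\big(A(0)-A(-t)>\mu t\text{ for some }t>0\big)\le\bar a/\mu .
\end{equation}
This follows from the discrete-time inequality on dyadic grids. It also holds when $A$ is linear on the cells of a grid $\tau\mathbb Z$, with i.i.d.\ non-negative slopes.

Call a path $V$ {\it feasible} for a path $x$ and a vector $r>0$ if
\[
RV(t)\ge0\ \text{ for all }t,\qquad\text{and}\qquad t\mapsto V(t)-x(t)+rt\ \text{ is non-decreasing.}
\]
Principal submatrices and Schur complements of $R$ again come from routing matrices satisfying {\bf N}. So this definition, and the next two lemmas, apply to them as well. The lemmas are proved in the appendix.

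\begin{lem}\label{operator}
If a feasible path exists, in particular if $x$ is sublinear, then there is a least one, $\cV(x,r)\ge0$. The path $R\cV(x,r)$ solves \eqref{SP} with $J=Rx$, and it is the limit as $s\to-\infty$ of the solutions started empty at time $s$. Put $\cV=\infty$ if there is no feasible path, and $r_{\min}=\min_kr_k$. Then, with $C,c$ depending only on $R$:
\begin{itemize}
\item[(i)] $\cV(x+x',r+r')\le\cV(x,r)+\cV(x',r')$.
\item[(ii)] If $(x(t)-rt)-(x'(t)-r't)$ is non-decreasing, then $\cV(x',r')\le\cV(x,r)$.
\item[(iii)] $\|\cV(x,r)(0)\|\le C\,\cM_{cr_{\min}}\|x\|(0)$.
\item[(iv)] Let $A$ be a non-decreasing scalar path such that $A(t)\one-x(t)+rt/2$ is non-decreasing. If $A(0)-A(-t)\le cr_{\min}t$ for all $t>0$, then $\cV(x,r)(0)=0$.
\end{itemize}
\end{lem}

\begin{lem}\label{gauss}
Let $x$ be a driftless Brownian motion whose coordinates with index above $j$ vanish, and let $r_1\ge r_2\ge\cdots$. For $\kappa>0$, $\cV(x,\kappa r)(0)$ has the law of $\kappa^{-1}\cV(x,r)(0)$. Moreover, $\|\cV(x,r)(0)\|$ has a finite exponential moment, and
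\[
\E\|\cV(x,r)(0)\|\le C\,\frac{1+\log(r_j/r_{\min})}{r_j},
\]
where $C$ depends only on $R$ and the covariance of $x$.
\end{lem}

\step{Removing the nodes with less spare capacity}
Let $\cV^{[k]}$ be the operator associated with $R_{[k]}$. For a path $\zeta$ in $\R^n$ define
\[
\cW_k(\zeta,r):=U_{kk}\,\cV^{[k]}_k\big(U_{[k]}^{-1}\zeta_{[k]},\,r_{[k]}\big)(0).
\]
This is the pooled workload of node $k$ in the subnetwork $[k]$ with input $(L\zeta)_{[k]}$. It is subadditive in $(\zeta,r)$ and non-increasing in $r$.

\begin{lem}\label{truncate}
{\rm(a)} If $\zeta$ is sublinear and $\zeta_j\equiv0$ whenever $w_{kj}>0$, then $\cW_k(\zeta,r)=0$.

{\rm(b)} Let $J$ be any sublinear input with stationary, integrable, centered increments. Then
\[
\cW_k\big(L^{-1}J,(1+\varepsilon)r\big)\le W_k\le\cW_k\big(L^{-1}J,(1-\varepsilon)r\big).
\]
The upper bound holds almost surely, and the lower bound with probability tending to one.
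\end{lem}

\begin{proof}
(a) Let $D=\{j\le k:w_{kj}>0\}$. For $l\in[k]\setminus D$ we have $\sum_{j\in D}w_{kj}R_{jl}=U_{kl}=0$, and all terms are non-positive. So $R_{jl}=0$ for $j\in D$ and $l\in[k]\setminus D$. Also $(L\zeta)_D=0$, because $j\in D$ and $L_{jl}\ne0$ imply $l\in D$. Hence $U_{[k]}^{-1}\zeta_{[k]}=R_{[k]}^{-1}(L\zeta)_{[k]}$ vanishes on $D$. A feasible path therefore stays feasible when its coordinates in $D$ are set to zero. Since $k\in D$, the claim follows.

(b) The case $k=n$ is immediate. Otherwise let $x=R^{-1}J$, $V=\cV(x,r)$ and $Y(t)=V(t)-x(t)+rt$. Since $V$ is stationary and $V(1)-V(0)\ge x(1)-x(0)-r$, the difference $V(1)-V(0)$ is integrable with mean zero. So $Y$ has stationary increments and mean rate $r$.

Write $>k$ for the complement of $[k]$, and let $T=-R_{[k]}^{-1}R_{[k],>k}\ge0$. Put
\[
\tilde V=V_{[k]}-TV_{>k},\qquad \tilde x=x_{[k]}-Tx_{>k},\qquad z(t)=T\big(Y_{>k}(t)-r_{>k}t\big).
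\]
Then $\tilde V=R_{[k]}^{-1}(RV)_{[k]}$ and $\tilde x=R_{[k]}^{-1}J_{[k]}$. In particular $W_k=U_{kk}\tilde V_k(0)$.

The path $\tilde V$ is feasible for $(\tilde x-z,r_{[k]})$ in the subnetwork. If $V'\le\tilde V$ is also feasible, then $(V'+TV_{>k},V_{>k})$ is feasible in the full network, because the off-diagonal entries of $R$ are non-positive. Minimality of $V$ forces $V'=\tilde V$. Hence $\tilde V=\cV^{[k]}(\tilde x-z,r_{[k]})$.

By {\bf R}, the path $z(t)+\varepsilon r_{[k]}t$ is non-decreasing, so Lemma \ref{operator}(ii) gives the upper bound. By Lemma \ref{operator}(i),
\[
\cV^{[k]}\big(\tilde x,(1+\varepsilon)r_{[k]}\big)\le\tilde V+\cV^{[k]}(z,\varepsilon r_{[k]}).
\]
Apply Lemma \ref{operator}(iv) and \eqref{maximal} with $A=C\sum_{l>k}Y_l$. The last term then vanishes at time $0$, outside an event of probability $O(r_{k+1}/(\varepsilon r_k))=o(1)$.
\end{proof}

\step{Separating the sources of noise}
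There is a Brownian motion $B$ with covariance $\Sigma$ such that, for all active $k$ and all $\kappa>0$,
\begin{equation}\label{coupling}
r_{\iota(k)}\,\cM_{\kappa\varepsilon r_k}\|J-B\|(0)\to0\quad\text{almost surely.}
\end{equation}

In heavy traffic we use the strong invariance principle \cite{Ein1,Ein2}: the sum of $N$ i.i.d.\ centered vectors with a finite moment of order $p>2$ can be coupled with a Brownian motion of the same covariance, with almost sure error $o(N^{1/p})$. (If $\Sigma$ is singular, apply it in the range of $\Sigma$.) The oscillations of $J$ and $B$ over unit intervals have finite $p$-th moments. So $\|J(-t)-B(-t)\|\le K(1+t^{1/p})$ for $t\ge0$, with a finite random $K$.

In light traffic let $B$ be the Brownian component of $J$, and increase $p$ slightly within the range allowed by {\bf L}. Then $p$ exceeds both one and the Blumenthal--Getoor index of $J-B$, so $t^{-1/p}\|J(-t)-B(-t)\|\to0$ almost surely as $t\downarrow0$ \cite{BG}. With the law of large numbers this gives $\|J(-t)-B(-t)\|\le K(t^{1/p}+t)$.

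In both regimes the expression in \eqref{coupling} is thus at most $u^{-a_{\iota(k)}+a_k/(p-1)+o(1)}$. The exponent is negative by {\bf H} and {\bf L}, respectively.

Let $\xi=L^{-1}B$, so that $\xi_i$ has variance $\sigma_i^2$. For a noisy node $i$ let
\[
W^{(i)}:=U\,\cV(U^{-1}e_i\xi_i,\,r)(0)
\]
be the vector of pooled workloads in the network with input $Le_i\xi_i$.

Put $a_0=a_1-1$ and $a_{n+1}=a_n+1$. For $0\le j\le n$ choose an integer power of two $\tau_j=u^{a_j+a_{j+1}+o(1)}$, and let $I_j$ denote linear interpolation on the grid $\tau_j\mathbb Z$. The grids are nested. By L\'evy's midpoint construction the vector processes $(I_{i-1}-I_i)\xi$ are independent, and hence so are
\[
\beta_i:=(I_{i-1}-I_i)\xi_i,\qquad i=1,\dots,n .
\]

\begin{lem}\label{split}
If $k$ is active with driver $i$, then $r_i(W_k-W_k^{(i)})$ and $r_i(W_k-\cW_k(e_i\beta_i,r))$ tend to zero in probability.
\end{lem}

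\begin{proof}
Call a random path $\zeta=\zeta_u$ {\it negligible} if $r_i\cW_k(\pm\zeta,\kappa\varepsilon r)\to0$ in probability for every $\kappa>0$. By subadditivity, finite sums of negligible paths are negligible. For $|h-1|\le\varepsilon$, subadditivity and monotonicity give
\begin{align*}
\cW_k\big(e_i\xi_i,(1+2\varepsilon)r\big)-\cW_k(-\zeta,\varepsilon r)&\le\cW_k(e_i\xi_i+\zeta,hr)\\
&\le\cW_k\big(e_i\xi_i,(1-2\varepsilon)r\big)+\cW_k(\zeta,\varepsilon r).
\end{align*}
The vector $U_{[k]}^{-1}e_i$ is supported on $[i]$. By Lemma \ref{gauss}, the non-negative difference of the two terms with $1\pm2\varepsilon$ has mean $O(\varepsilon\log u/r_i)=o(1/r_i)$. So for negligible $\zeta$,
\[
\cW_k(e_i\xi_i+\zeta,hr)=\cW_k(e_i\xi_i,r)+o_\PP(1/r_i).
\]
Apply Lemma \ref{truncate}(b) to the inputs $J$ and $Le_i\xi_i$. It remains to show that the following four kinds of path are negligible.

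(1) $L^{-1}(J-B)$. This follows from Lemma \ref{operator}(iii) and \eqref{coupling}.

(2) $e_j\xi_j$ for $j\ne i$. If $j>i$, then $w_{kj}\sigma_j=0$ by the definition of the driver, and Lemma \ref{truncate}(a) applies. If $j<i$, Lemma \ref{gauss} bounds the mean of $\cW_k(\pm e_j\xi_j,\kappa\varepsilon r)$ by $O(\log u/(\varepsilon r_j))=o(1/r_i)$.

(3) $e_i(\xi_i-I_{i-1}\xi_i)$. This is a sequence of Brownian bridges of length $\tau_{i-1}$. Use Lemma \ref{operator}(iii), and \eqref{union} with $\tau=\tau_{i-1}$ and $\lambda=\tau^{-1/2}$. They give $\cW_k=O_\PP(\tau_{i-1}^{1/2}\log u)$. This suffices, as $r_i\tau_{i-1}^{1/2}=u^{-(a_i-a_{i-1})/2+o(1)}$.

(4) $e_iI_i\xi_i$. The path $x=\pm U_{[k]}^{-1}e_iI_i\xi_i$ is piecewise linear and supported on the coordinates $j\le i$, where $r_j\ge r_i$. So the first condition of Lemma \ref{operator}(iv) holds, for the rates $\kappa\varepsilon r$, with
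\[
A(t)=\int_0^t\big(\|\dot x(s)\|-\kappa\varepsilon r_i/2\big)^+{\rm d}s .
\]
The slopes of $x$ are i.i.d.\ Gaussian of order $\tau_i^{-1/2}$, and $\varepsilon r_i\tau_i^{1/2}=u^{(a_{i+1}-a_i)/2+o(1)}$. The mean slope of $A$ therefore decays faster than any power of $u$. By \eqref{maximal}, $\cW_k=0$ with probability tending to one.
\end{proof}

\step{Solving a network with one source of noise}
Fix a noisy node $i$ and let $V=\cV(U^{-1}e_i\xi_i,r)$. This is a continuous stationary process. Its supremum over a unit interval is integrable, by Lemma \ref{gauss} and feasibility, so it is sublinear. Put
\[
\cA=\{l>i:w_{li}>0\},\qquad d_l=\frac{g_i(i,i)}{g_l(i,i)}\quad(l\ge i),\qquad \omega_l=d_{l-1}-d_l\quad(l>i).
\]
Then $\omega_l\ge0$, $\omega_l=0$ for $l\notin\cA$, and $\sum_l\omega_l=1-d_n<1$.

\begin{lem}\label{onesource}
There are rates $\mu_l\sim r_l\,g_l(i,i)/g_l(i,l)$, $l\in\cA$, with the following property. Let $H_l=\cM_{\mu_l}V_i$ and $F=\sum_{l\in\cA}\omega_lH_l$. Then $V_i\ge F$, and the non-decreasing path $V_i(t)-\xi_i(t)/U_{ii}+r_it$ grows only when $V_i=F$. At time $0$,
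\[
W^{(i)}_i=U_{ii}(V_i-F),\qquad W^{(i)}_k=w_{ki}U_{ii}\Big(d_kH_k-\sum_{l>k}\omega_lH_l\Big)\quad(k\in\cA).
\]
\end{lem}

\begin{proof}
{\it Elimination of the nodes below $i$.} Let $S=\{i,\dots,n\}$, $x=U^{-1}e_i\xi_i$ and $T=-R_{[i-1]}^{-1}R_{[i-1],S}\ge0$. Let $\hat R=L_SU_S$ be the Schur complement of $R_{[i-1]}$ in $R$. We have $x_S=e_i\xi_i/U_{ii}$, and $x_{[i-1]}=Tx_S$ since $(Rx)_{[i-1]}=0$.

From $RV\ge0$ we get $\hat RV_S\ge0$. So $V_S$ is feasible for $(x_S,r_S)$ and the matrix $\hat R$. Conversely, if $\hat V$ is feasible for these data, then $(T\hat V,\hat V)$ is feasible for $(x,r)$, because $Tr_S\le r_{[i-1]}$. Thus $V_S$ is the least feasible path for $\hat R$, and $W^{(i)}_S=U_SV_S(0)$.

\smallskip
{\it Two identities.} Write
\[
\hat R=\begin{pmatrix}U_{ii}&-\tilde b^\top\\-b&R'\end{pmatrix},\qquad R'=L'U',\qquad \alpha=(L')^{-1}b\ge0,
\]
where $L'U'$ is the triangular factorization of $R'$. For free variables $v,h_{i+1},\dots,h_n$ let $v'=(U')^{-1}(\alpha_lh_l)_{l>i}$. We claim that
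\begin{equation}\label{id1}
\hat R\binom{v}{v'}=\binom{U_{ii}\big(v-\sum_l\omega_lh_l\big)}{L'\big(\alpha_l(h_l-v)\big)_{l>i}} .
\end{equation}
The lower block is immediate. For the first entry, triangularity shows that $U_{ii}-\sum_{i<l\le k}(\tilde b^\top(U')^{-1})_l\,\alpha_l$ is the Schur complement of the block $\{i+1,\dots,k\}$ in $\hat R_{\{i,\dots,k\}}$. This equals $1/g_k(i,i)=U_{ii}d_k$, which proves \eqref{id1}.

For $k>i$, the $k$-th entry of $U_S(v,v')$ does not depend on $v,h_{i+1},\dots,h_{k-1}$. Set all of these equal to $h_k$, and use $U_S=L_S^{-1}\hat R$ and \eqref{id1}. This gives
\begin{equation}\label{id2}
\big(U_S(v,v')\big)_k=w_{ki}U_{ii}\Big(d_kh_k-\sum_{l>k}\omega_lh_l\Big).
\end{equation}
Comparing coefficients of $h_k$ and using \eqref{green}, we find $\alpha_k/U'_{kk}=g_k(i,k)/g_k(i,i)$. In particular $\alpha_k>0$ exactly when $k\in\cA$.

\smallskip
{\it The nodes above $i$.} Define $\tilde r=(\tilde r_l)_{l>i}$ by backward recursion: $\tilde r_l=r_l$ if $l\in\cA$, and $(U'\tilde r)_l=0$ otherwise. Then $0\le\tilde r_l\le r_l$. For $l\in\cA$ put $\mu_l=(U'\tilde r)_l/\alpha_l$. These rates have the stated asymptotics, so $H_l$ is non-decreasing in $l\in\cA$. Let $V'=(U')^{-1}(\alpha_lH_l)_{l>i}$, reading $\alpha_lH_l=0$ for $l\notin\cA$. We show that $V_{>i}=V'$.

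First, the path
\begin{equation}\label{mono}
V'(t)+\tilde rt=(U')^{-1}\big(\alpha_l(H_l(t)+\mu_lt)\big)_{l>i}
\end{equation}
is non-decreasing, and hence so is $V'(t)+r_{>i}t$. For $k\in\cA$, \eqref{id1} and the ordering of the $H_l$ give
\[
(R'V'-bV_i)_k\ge(L'\alpha)_k(H_k-V_i)=b_k(H_k-V_i)\ge0.
\]
For $k\notin\cA$ the left side is zero, because $\alpha_k=0$ forces $L'_{kl}\alpha_l=0$ for all $l$. So $V'$ satisfies the feasibility conditions of the nodes above $i$. These conditions are preserved under componentwise minima, and lowering $V_{>i}$ preserves the condition at node $i$. Hence $(V_i,V_{>i}\wedge V')$ is feasible, and $V_{>i}\le V'$ by minimality.

For the reverse inequality, note that $U'V_{>i}\ge\alpha V_i$. Suppose that $V_l\ge V'_l$ for all $l>k$, and fix $t$. If $k\in\cA$, let $s$ be the last time up to $t$ at which $H_k=V_i$; it exists because $V_i$ is continuous and sublinear. If $k\notin\cA$, let $s=t$. In both cases $(U'V_{>i})_k(s)\ge(U'V')_k(s)$, so $V_k(s)\ge V'_k(s)$. On $(s,t]$ we have $H_l>V_i$ for all $l\ge k$ in $\cA$, so the $k$-th entry of \eqref{mono} is constant there. Therefore
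\[
V_k'(t)=V'_k(s)-r_k(t-s)\le V_k(s)-r_k(t-s)\le V_k(t).
\]
By backward induction $V_{>i}=V'$. The lemma now follows from \eqref{id1}, \eqref{id2} and the fact that $\hat RV_S$ solves the Skorokhod problem.
\end{proof}

\step{Brownian motion reflected at its own decaying maxima}
The next proposition is the source of the log-gamma law. Its notation is local. Fix $\omega_1,\dots,\omega_\ell\ge0$ with sum $\rho<1$, and put $d_k=1-\omega_1-\dots-\omega_k$ and $\theta_k=d_{k-1}/d_k$. For rates $1>\mu_1>\dots>\mu_\ell>0$, let $V\ge0$ be a continuous stationary process with some finite exponential moment. Put $H_k=\cM_{\mu_k}V$ and $F=\sum_k\omega_kH_k$. Suppose that
\[
V(t)=V(0)+\sqrt2\,B(t)-t+Y_0(t)\ge F(t).
\]
Here $B$ is a standard Brownian motion, $V(t)$ is a function of its increments up to time $t$, and $Y_0$ is non-decreasing and grows only when $V=F$. We assume that $V$ and the increments of $B$ are jointly stationary.

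\begin{prop}\label{core}
Let $\mu_1\to0$ and $\mu_{k+1}/\mu_k\to0$ for $k<\ell$. Put $G_0=V-F$, $G_k=d_kH_k-\sum_{l>k}\omega_lH_l$, and
\[
\tilde m_k=\log\frac{\theta_k}{\mu_k}+\sum_{l<k}\frac{d_l}{d_{k-1}}\Big((\theta_l-1)\log\frac{\theta_l}{\mu_l}-\log\Gamma(\theta_l)\Big).
\]
Then, at time $0$,
\[
\Big(G_0,\ \big(G_k/d_{k-1}-\tilde m_k\big)_{1\le k\le\ell}\Big)\Longrightarrow\big(Z,\ (-\log\gamma_k)_{1\le k\le\ell}\big).
\]
The limit has independent coordinates, $Z$ is standard exponential, and $\gamma_k$ is gamma with shape $\theta_k$ and unit scale.
\end{prop}

\begin{proof}
Write $H_k(t)=H_k(0)-\mu_kt+Y_k(t)$. Then $Y_k$ is continuous and non-decreasing, and grows only when $H_k=V$. By stationarity $\E Y_k(1)=\mu_k$ for $0\le k\le\ell$, where $\mu_0:=1$. Define probability measures $\PP_k$ by
\[
\E_k\varphi=\mu_k^{-1}\,\E\int_0^1\varphi(V(t),H(t))\,{\rm d}Y_k(t).
\]
We have $V=F$ under $\PP_0$, and $V=H_1=\dots=H_k$ under $\PP_k$ for $k\ge1$. Let $f(v,h)$ be smooth, with $f$ and its first two derivatives bounded on the state space $\{\omega\cdot h\le v\le h_1\le\dots\le h_\ell\}$. Write $\partial_k=\partial/\partial h_k$. It\^o's formula and stationarity give
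\begin{equation}\label{BAR}
\E[f_{vv}-f_v]+\E_0[f_v]+\sum_{k=1}^\ell\mu_k\big(\E_k[\partial_kf]-\E[\partial_kf]\big)=0 .
\end{equation}
We center the variables by setting
\[
f_0=\frac1{1-\rho}\sum_k\omega_k\log\frac1{\mu_k},\qquad \eta_k=H_k-f_0-\log\frac1{\mu_k},
\]
so that $F=f_0+\omega\cdot\eta$.

\smallskip
{\it Step 1: upper tails.} Taking $f=e^{{\rm i}\lambda v}$ in \eqref{BAR} gives $\E e^{{\rm i}\lambda V}=\E_0e^{{\rm i}\lambda F}/(1-{\rm i}\lambda)$. Equivalently,
\begin{equation}\label{decomp}
\PP(V>y)=\E_0\big[1\wedge e^{F-y}\big].
\end{equation}

Let $\Delta=\sup_{[0,1]}(V-V(0))$ and $b=1+\sqrt2\sup_{[0,1]}|B|$. On $[0,1]$ we have $H_k\le H_k(0)+\Delta$, and so $F\le V(0)+\rho\Delta$. Skorokhod's formula for $V-F$ gives $Y_0(1)\le\rho\Delta+b$, while $\Delta\le b+Y_0(1)$. Hence $\Delta$ and $Y_0(1)$ are at most $D:=2b/(1-\rho)$. The variable $D$ has Gaussian tails and is independent of $(V(0),H(0))$.

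Suppose that $\PP(V>y)\le Ke^{-\lambda y}$ for all $y$, with some $\lambda\in(0,1]$. Use \eqref{union}, and then the bound $\PP_0(H_k>y)\le\E[D\,1\{H_k(0)+D>y\}]$. We obtain
\begin{equation}\label{tails}
\PP(H_k>y)+\PP_0(H_k>y)\le\frac{CK}{\lambda\mu_k}\,e^{-\lambda y}.
\end{equation}
Since $F\le\rho H_\ell$, it follows that $\E_0e^{\lambda'F}<\infty$ whenever $\lambda'\rho<\lambda$. By \eqref{decomp}, the supposition then holds with any such $\lambda'\le1$ in place of $\lambda$, and $K=\E_0e^{\lambda'F}$. It holds for some $\lambda>0$ by assumption. After finitely many repetitions it holds with $\lambda=1$ and $K=\E_0e^F<\infty$.

If $\rho>0$, H\"older's inequality and \eqref{tails} give
\[
K\le\prod_k\big(\E_0e^{\rho H_k}\big)^{\omega_k/\rho}\le CK^\rho\prod_k\mu_k^{-\omega_k}.
\]
So $K\le Ce^{f_0}$, which is trivial if $\rho=0$. Now \eqref{tails} reads $\PP_0(\eta_k>y)\le Ce^{-y}$, uniformly in the rates. As $\rho<1$, the variables $e^{\omega\cdot\eta}$ are uniformly integrable under $\PP_0$.

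\smallskip
{\it Step 2: tightness.} Taking $f=e^{v-h_k}$ in \eqref{BAR} gives $\E_0e^{F-H_k}\le\mu_k$, that is, $\E_0e^{\omega\cdot\eta-\eta_k}\le1$. Since $\omega\cdot\eta\ge\rho\min_k\eta_k$, we get $\E_0\exp(-(1-\rho)\min_k\eta_k)\le\ell$. With Step 1, this shows that $\eta$ is tight under $\PP_0$. We pass to a subsequence along which its law converges to some $\nu$.

\smallskip
{\it Step 3: the other measures.} Let $\varphi\in C_c^\infty(\R^\ell)$ and $\lambda>0$. Taking $f=\lambda^{-1}(1-e^{-\lambda G_0})\varphi(\eta)$ in \eqref{BAR} gives
\[
(1+\lambda)\,\E\big[e^{-\lambda G_0}\varphi(\eta)\big]=\E_0\varphi(\eta)+O(\mu_1).
\]
So under $\PP$ the law of $(G_0,\eta)$ converges vaguely to the product of the standard exponential law and $\nu$. The limit is a probability measure, so the convergence is weak.

Next let $\varphi$ be a smooth, compactly supported function of $(\eta_k,\dots,\eta_\ell)$. Take for $f$ its integral from $-\infty$ in the first variable. Dividing \eqref{BAR} by $\mu_k$ gives $\E_k\varphi-\E\varphi\to0$. Hence $\E_k\varphi\to\nu(\varphi)$.

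\smallskip
{\it Step 4: equations for $\nu$.} With the same $\varphi$, take $f=e^{v-f_0}\varphi(\eta_k,\dots,\eta_\ell)$. This is admissible because $v\le h_k$. Since $f_{vv}=f_v$, \eqref{BAR} becomes
\[
\E_0\big[e^{\omega\cdot\eta}\varphi\big]+\sum_{l\ge k}\E_l\big[e^{\eta_l}\partial_l\varphi\big]=\sum_{l\ge k}\mu_l\,\E\big[e^{V-f_0}\partial_l\varphi\big].
\]
On the right, $\mu_le^{V-f_0}=\mu_le^{G_0+\omega\cdot\eta}$ tends to zero in probability. It is at most $e^{\eta_k}$, which is bounded on the support of $\varphi$. So the right side tends to zero. Under $\PP_l$ with $l>k$ we have $\eta_k-\eta_l=\log(\mu_k/\mu_l)\to\infty$, so these terms eventually vanish. By Steps 1 and 3,
\begin{equation}\label{stein}
\nu\big(e^{\omega\cdot\eta}\varphi\big)=-\nu\big(e^{\eta_k}\partial_k\varphi\big),\qquad\varphi=\varphi(\eta_k,\dots,\eta_\ell),\quad1\le k\le\ell .
\end{equation}

\smallskip
{\it Step 5: solving them.} We work under $\nu$. Put $S_k=\sum_{l\ge k}\omega_l\eta_l$ and
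\[
K_0=1,\qquad K_k=\frac{K_{k-1}^{\theta_k}\,\theta_k^{\theta_k-1}}{\Gamma(\theta_k)},\qquad
\gamma_k=\theta_kK_{k-1}\exp\Big(-\frac{d_k\eta_k-S_{k+1}}{d_{k-1}}\Big).
\]
We prove by induction on $k$ that
\begin{equation}\label{induct}
\nu\big(e^{\omega\cdot\eta}\mid\eta_k,\dots,\eta_\ell\big)=K_{k-1}e^{S_k/d_{k-1}} .
\end{equation}
This is trivial for $k=1$. Assume it for $k$. Its right side equals $e^{\eta_k}\gamma_k/\theta_k=-e^{\eta_k}\partial_k\gamma_k$.

Let $\chi$ be the conditional law of $\eta_k$ given $\eta_{k+1},\dots,\eta_\ell$, multiplied by $e^{\eta_k}$. By \eqref{stein}, almost surely $\chi'=-(\partial_k\gamma_k)\chi$ in the sense of distributions. Thus $\chi$ has a density proportional to $e^{-\gamma_k}$, and the conditional density of $\eta_k$ is proportional to $e^{-\eta_k-\gamma_k}$. As a function of $\eta_k$, $e^{-\eta_k}$ is proportional to $\gamma_k^{\theta_k}$. So $\gamma_k$ is gamma with shape $\theta_k$, and independent of $\eta_{k+1},\dots,\eta_\ell$. Finally,
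\[
e^{S_k/d_{k-1}}=e^{S_{k+1}/d_k}\Big(\frac{\theta_kK_{k-1}}{\gamma_k}\Big)^{\theta_k-1}
\qquad\text{and}\qquad
\nu\big(\gamma_k^{1-\theta_k}\big)=\frac1{\Gamma(\theta_k)},
\]
which gives \eqref{induct} for $k+1$.

The $\gamma_k$ are therefore independent. They determine $\eta$, so $\nu$ does not depend on the subsequence. It remains to identify the centering. The definitions of $\eta$ and $K_k$ give
\begin{align*}
G_k&=(d_k\eta_k-S_{k+1})+d_{k-1}\log\frac1{\mu_k}+\sum_{l<k}\omega_l\log\frac1{\mu_l},\\
d_{k-1}\log K_{k-1}&=\sum_{l<k}\big(\omega_l\log\theta_l-d_l\log\Gamma(\theta_l)\big).
\end{align*}
Since $\omega_l=d_l(\theta_l-1)$, these say that $G_k/d_{k-1}-\tilde m_k=-\log\gamma_k$ as functions of $\eta$.
\end{proof}

\step{Assembling the limit}
Fix a noisy node $i$ and put $\varsigma=s_i/U_{ii}$. By Lemmas \ref{gauss} and \ref{onesource}, the process $t\mapsto V_i(\varsigma t/r_i)/\varsigma$ satisfies the hypotheses of Proposition \ref{core}, with weights $\omega_l$ and rates $\mu_l/r_i$ indexed by $l\in\cA$. (If $\cA$ is empty, it is a reflected Brownian motion with standard exponential marginals.) We have $W_i^{(i)}=s_iG_0$. For each quiet $k$ with driver $i$,
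\[
W_k^{(i)}=w_{ki}s_iG_k=s_k\,\frac{G_k}{d_{k-1}},\qquad \frac{d_{k-1}}{d_k}=\theta_k,\qquad \frac{\theta_kr_i}{\mu_k}\sim N_k .
\]
Indices $l$ with $d_l=d_{l-1}$ contribute nothing to the sum in $\tilde m_k$, and the others have driver $i$ by \eqref{loop}. Hence $\tilde m_k=m_k+o(1)$.

By Proposition \ref{core} and the first assertion of Lemma \ref{split}, \eqref{limW} holds jointly for the nodes with driver $i$. By the second assertion, the normalized vectors belonging to different drivers are within $o_\PP(1)$ of functions of the independent processes $\beta_i$. This proves \eqref{limW}.

For \eqref{limQ}, write $Q_k=\sum_{j\le k}L_{kj}W_j$ and let $i=\iota(k)$. We must show that $r_iW_j\to0$ in probability when $L_{kj}\ne0$ and $j$ does not have driver $i$. If $j$ is active, then $\iota(j)<i$ by \eqref{order}, and \eqref{limW} gives $W_j=O_\PP(\log u/r_{\iota(j)})$. If $j$ is inactive, then Lemma \ref{truncate}, subadditivity and Lemma \ref{operator}(iii) give
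\[
W_j\le\cW_j(\xi,r/4)+\cW_j\big(L^{-1}(J-B),r/4\big)\le0+C\,\cM_{cr_k}\|J-B\|(0),
\]
and \eqref{coupling} applies. This completes the proof of both theorems. \qed

\begin{proof}[Proof of Corollary \ref{dich}]
The limit in \eqref{limQ} has continuous marginals, so the distribution functions converge uniformly. The network thus decouples exactly when this limit has independent coordinates. That is the case if no node is quiet.

Otherwise let $k$ be the first quiet node and $i$ its driver. The only $j<k$ with driver $i$ is $i$ itself. In the identity $w_{ki}=-\sum_{j<k}L_{kj}w_{ji}$, a non-zero term has $\iota(j)=i$ by \eqref{order}. So $L_{ki}=-w_{ki}$. By \eqref{loop}, $g_{k-1}(i,i)=g_i(i,i)$. Hence $\lambda_{ki}=-1$. The correlation follows from ${\rm Var}\,Z_i=1$ and ${\rm Var}\log\gamma_k=\sum_{j\ge0}(\theta_k+j)^{-2}$.
\end{proof}

\appendix
\section{}

\subsection{Proof of Lemma \ref{operator}}
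We use the standard properties of the reflection map (\cite{HR}, \cite[\S14.2]{Whitt}). For a path $X$ on $[s,\infty)$ with $X(s)\ge0$, the Skorokhod problem has a unique solution. Its regulator is the least non-negative, non-decreasing $Y$ with $X+RY\ge0$, and it is Lipschitz in $X$ for the uniform norm.

We follow Loynes' construction \cite{Loy}. Let $RV^s$ be the solution of \eqref{SP} started empty at $s$. A feasible $V$ is non-negative, since $R^{-1}\ge0$. So $V(t)-x(t)+x(s)+r(t-s)$ is a competitor for the least regulator, and $V^s\le V$ on $[s,\infty)$. For the same reason $V^s$ increases as $s$ decreases. By the Lipschitz property the convergence is uniform on every $[t_0,\infty)$, and $R$ times the limit solves \eqref{SP}. The limit is thus the least feasible path.

Property (i) holds because sums of feasible paths are feasible. Property (ii) holds because a path feasible for $(x,r)$ is feasible for $(x',r')$.

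Let $v$ be a multiple of $R^{-1}\one$ with $v\ge\one$ and $Rv\ge\|R\|\one$. Put $\mu=r_{\min}/(2\|v\|)$. The path $x+v\,\cM_\mu\|x\|$ is feasible when it is finite. This proves (iii), and existence for sublinear $x$.

For (iv), take $c=1/(2\|v\|)$ and $q(t)=\sup_{s\le t}(A(t)-A(s)-\mu(t-s))$. By assumption $q$ is finite and $q(0)=0$. The path $vq$ is feasible, because
\[
vq-x+rt=v(q-A+\mu t)+(vA-x+rt/2)+(r/2-\mu v)t
\]
is a sum of non-decreasing paths. \qed

\subsection{Proof of Lemma \ref{gauss}}
A path $V$ is feasible for $(x,r)$ exactly when $\kappa^{-1}V(\kappa^2\cdot)$ is feasible for $(\kappa^{-1}x(\kappa^2\cdot),\kappa r)$. This gives the scaling property, and lets us assume $r_j=1$.

Let $q_l(t)=\sup_{s\le t}(x_l(t)-x_l(s)-(t-s)/2)$, which is zero for $l>j$. Then $q(t)-x(t)+rt/2$ is non-decreasing. By Lemma \ref{operator}(ii) and (iii),
\[
\|\cV(x,r)(0)\|\le\|\cV(q,r/2)(0)\|\le C\,\cM_{cr_{\min}}\|q\|(0).
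\]
The process $q$ is stationary and does not depend on $r$, and $\sup_{[0,1]}\|q\|$ has a finite exponential moment. By \eqref{union}, $\PP(\|\cV(x,r)(0)\|>y)\le Ce^{-cy}/r_{\min}$. The remaining claims follow.\qed

\subsection{Proof of Proposition \ref{frechet}}
Here $Q_1(\cdot)$ is the single queue with input $\zeta$ and rate $r_1$, and Lemma \ref{operator} gives $W_2=Q_1+Q_2=\cM_{r_2}Q_1(0)$. Put $b=r_2^{-1/(\nu-1)}$. The assumption on $\nu$ gives $br_1\ge u^{2\delta}$ for some $\delta>0$. As $\E Q_1=O(1/r_1)=o(b)$, it suffices to consider $W_2$.

The variable $W_2$ is at least the maximum of $\Delta\zeta(-t)-r_2t$ over the jumps at times $-t\le0$. Hence, once $by\ge1$,
\[
\PP(W_2\le by)\le\exp\Big(-\int_0^\infty(by+r_2t)^{-\nu}{\rm d}t\Big)=\exp\Big(-\frac{y^{1-\nu}}{\nu-1}\Big).
\]

For the converse fix $\kappa\in(0,1)$. Let $\zeta''$ be the sum of the jumps larger than $\kappa b$, and let $\zeta'=\zeta-\zeta''$. Let $q'$ and $q''$ be the stationary queues with these inputs and rate $r_1/2$. Then
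\[
W_2\le\cM_{\kappa r_2}q'(0)+\cM_{(1-\kappa)r_2}q''(0).
\]

For $\lambda=\delta\log u/(\kappa b)$ we have $\log\E e^{\lambda\zeta'(1)}\le C\lambda^2u^\delta\le\lambda r_1/2$. So $\PP(q'(0)>y)\le e^{-\lambda y}$ by Lundberg's inequality. Since $q'$ decreases at a bounded rate, \eqref{union} applies with $\tau=1$. It shows that the first term is at most $C\kappa b$ with probability tending to one, where $C$ does not depend on $\kappa$.

For the second term, measure space in units of $b$ and time in units of $b/r_2=b^\nu$. Then $\zeta''$ becomes a fixed compound Poisson process $\bar\zeta$ with L\'evy tail $\max(y,\kappa)^{-\nu}$, and the term becomes
\[
\sup_{s\le t\le0}\Big(\bar\zeta(t)-\bar\zeta(s)-\frac{r_1}{2r_2}(t-s)-(1-\kappa)|t|\Big).
\]
By the law of large numbers, the supremum can be restricted to a bounded random interval, uniformly for large $r_1/r_2$. That interval contains finitely many jumps. The supremum therefore converges almost surely to $\max_{t\le0}(\Delta\bar\zeta(t)-(1-\kappa)|t|)^+$. The distribution function of this limit is at least $\exp\big(-y^{1-\nu}/((1-\kappa)(\nu-1))\big)$. Letting $\kappa\downarrow0$ finishes the proof. \qed

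\end{document}
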